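# On the best approximation of cautious combinations by belief functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the dependence of $n\ge2$ information sources is unknown, the largest plausibilities that their combination can assign need not form a plausibility function. Cattaneo proposed to replace them by the best approximating plausibility function. This paper determines how good that approximation is in the worst case. For fixed $n$, its multiplicative distortion is of order $k^{(n-1)/n}$ when each source has at most $k$ focal sets, and of order $N^{(n-1)/(2n-1)}$, up to logarithmic factors, on frames with $N$ elements. Selecting a joint distribution of the sources instead leads to the orders $k^{n-1}$ and $N$. The minimal distortion is attained by a rule of Cattaneo's class. Over all finite frames, and with non-normal approximations allowed, the worst-case absolute error is $\frac12$ for plausibility functions. For commonality functions it is an explicit smaller constant, equal to $(2-\sqrt2)/4$ for two sources.

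*Key words:* Dempster-Shafer theory, belief functions, cautious combination, Fréchet bounds, coverage functions, distortion

## 1. Introduction

In Dempster-Shafer theory [17], the combination of several belief functions depends on the joint distribution of the sources. When that distribution is unknown, one can select a cautious one [3, 7], work with sets of belief functions [6], or select a result by minimizing a distance [14]. Cattaneo [4] took another route. For each proposition he considered the maximum $F$ of its plausibility over all joint distributions, and a simple upper bound $G$ on that maximum. He showed that these functions need not be plausibility functions, and defined the combination as the plausibility function that best approximates $G$. He treated commonality functions in the same way.

The choice of an approximation method is left open in [4]. The present paper asks a question that does not depend on this choice: *how close to the cautious combination can a belief function be at all?* The answer depends on the number of sources, and each additional source raises the exponent of the worst-case error.

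The closest earlier results concern the approximation of one class of set functions by another [1, 8, 10]. Balcan et al. [2, Claim 1] showed that every maximum of additive functions on $N$ points is within a factor $\sqrt N$ of the square root of an additive function. Since $F$ is such a maximum, and such a square root is proportional to a plausibility function, $F$ can be approximated within $\sqrt N$. This is the best earlier upper bound that we know. In the other direction, Immorlica et al. [12] showed that cross-monotonic cost sharing for vertex covers of graphs recovers only a fraction $O(s^{-1/3})$ of the cost of some coalitions of $s$ edges. Such bounds exclude good 2-alternating approximations (see [11]), so a polynomial loss for two sources is implicit in their argument. The main contributions here are upper bounds for arbitrary belief functions, with an exponent of $N$ below $\frac12$, and lower bounds with the same exponents for every number of sources.

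Section 2 contains the definitions. Section 3 determines the worst-case multiplicative error for a fixed number of sources: up to a constant in terms of the number of focal sets, and up to a factor of order $\ln N$ in terms of the size of the frame. It also shows that rules selecting a joint distribution do much worse. Section 4 determines the worst-case absolute errors, and Section 5 shows that minimizing the multiplicative error is compatible with all the properties of Cattaneo's plausibility rule. All proofs are collected in Appendix A.

## 2. Some definitions and a preliminary result

Let $S$ be a set with $N\ge1$ elements. A *basic belief assignment (bba)* is a probability distribution $m$ on $2^S$. It is *normal* if $m(\varnothing)=0$, and its *focal sets* are the sets with positive mass. Its *plausibility* and *commonality* functions are
$$Pl(A)=\sum_{B:\,B\cap A\ne\varnothing}m(B)\qquad\text{and}\qquad Q(A)=\sum_{B:\,A\subseteq B}m(B).$$
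A set function $g$ is *2-alternating* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all $A,B$. Plausibility functions have this property. A function $p:S\to[0,\infty)$ is identified with the additive set function $p(A)=\sum_{x\in A}p(x)$. Inequalities between functions hold pointwise, and the maximum of the empty set is $0$.

### 2.1. Fréchet bounds

Throughout, $n\ge2$ and $m_1,\dots,m_n$ are normal bba's on $2^S$. A *joint belief assignment (jba)* is a probability distribution $J$ on $(2^S)^n$ with marginals $m_1,\dots,m_n$. The distribution of $B_1\cap\dots\cap B_n$ under $J$ is a bba $m_J$, with plausibility function $Pl_J$ and commonality function $Q_J$. Define
$$F(A)=\max_J Pl_J(A)\qquad\text{and}\qquad G(A)=\min\sum_{i=1}^nPl_i(A_i),$$
where the minimum is over the partitions of $A$ into possibly empty sets $A_1,\dots,A_n$. In the notation of [4], $G=Pl_1\curlywedge\dots\curlywedge Pl_n$, and $1-F(S)$ is the *minimal conflict* of the sources.

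By [4, Theorems 2, 4 and 5], $G$ is monotonic and subadditive, $F\le G\le Pl_i$ for all $i$, and $F=G$ when $n=2$. Moreover, $\max_JQ_J$ is the pointwise minimum $Q_1\wedge\dots\wedge Q_n$.

### 2.2. Coverage functions and distortion

A *coverage function* is a function
$$h_w(A)=\sum_{T:\,T\cap A\neq\varnothing}w(T)$$
with weights $w(T)\ge0$ on the nonempty subsets $T$ of $S$. The coverage functions are thus the nonnegative multiples of the plausibility functions of normal bba's. Additive functions are examples. So is
$$A\longmapsto E\max_{x\in A}W(x) \tag{1}$$
for every bounded random function $W:S\to[0,\infty)$: take $w(T)=\int_0^\infty P\big(\{x:W(x)>t\}=T\big)\,dt$.

The *distortion* $D(\mu,g)$ between two nonnegative set functions is the infimum of the $K\ge1$ such that
$$c\,g\le\mu\le K\,c\,g\qquad\text{for some }c\ge0 .$$
Let $D(\mu)$ be the infimum of $D(\mu,Pl)$ over all plausibility functions. The constant $c$ makes distortion insensitive to normalization. Distortion bounds the factor by which the plausibility ratio of two competing propositions can change when $\mu$ is replaced by $g$.

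The following result is a version of the known connection between jba's and probabilities compatible with all the sources (see [5]).

**Theorem 1.** *A coverage function $h$ satisfies $h\le F$ if and only if $h\le Pl_i$ for all $i$. In particular, $F(\{x\})=G(\{x\})=\min_iPl_i(\{x\})$ for all $x\in S$.*

Hence, if a coverage function $h$ lies below all the $Pl_i$ and $G\le Kh$, then both $D(F)$ and $D(G)$ are at most $K$. We note, without using it, that Theorem 1, linear programming duality and [15, Theorem 3.1] give $G\le\frac n2F$. For fixed $n$, the passage from $F$ to $G$ therefore costs only a constant factor.

**Example 1.** Let $S=\{1,\dots,k\}^n$, and call the sets $H_{i,j}=\{x\in S:x_i=j\}$ *slices*. Let $m_i$ give mass $\frac1k$ to each of $H_{i,1},\dots,H_{i,k}$. That is, source $i$ reports that the $i$th coordinate is uniformly distributed. Both $F$ and $G$ equal $\frac1k$ on slices and on singletons.

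A *transversal* is a set of $k$ points that meets every slice. The uniform probability on a transversal $A$ lies below every $Pl_i$, so $F(A)=G(A)=1$ by Theorem 1. In particular, the minimal conflict is $0$.

## 3. On the distortion of the best approximation

### 3.1. Sources with few focal sets

The first bound does not depend on the frame.

**Theorem 2.** *Let $\mu$ be $F$ or $G$. If each of $m_1,\dots,m_n$ has at most $k$ focal sets, then*
$$D(\mu)\le 8n\,k^{(n-1)/n}.$$
*In the situation of Example 1, $D(\mu)\ge k^{(n-1)/n}$.*

The approximation constructed in the proof takes a random union of several focal sets from each source, and intersects these $n$ unions. A jba, by contrast, intersects one focal set from each source.

### 3.2. Frames of a given size

Example 1 needs $k^n$ points, and on a frame with $N$ points a source can have exponentially many focal sets. Hence Theorem 2 does not determine the dependence on $N$. The next result gives an approximation that is accurate on small sets, whatever the number of focal sets. Put
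$$M=3\ln(2n)\,(2+\ln N).$$

**Theorem 3.** *There is a coverage function $h\le F$ such that $G(A)\le M\,|A|^{(n-1)/n}\,h(A)$ for all $A\subseteq S$.*

The proof uses the representation of coverage functions by max-stable random variables (see [16]). To handle large sets we add a single additive function, chosen by the criterion of proportional fairness [13]. It accounts for every set $A$, apart from a small subset to which Theorem 3 applies. Decompositions of subadditive functions in a similar spirit appear in [1].

**Theorem 4.** *Let $\mu$ be $F$ or $G$, and let $\gamma=\frac{n-1}{2n-1}$. Then*
$$D(\mu)\le2\,N^{\gamma}M^{1-\gamma}.$$
*Conversely, there is a constant $c_n>0$, depending only on $n$, such that on every frame with $N\ge2$ elements there are $n$ normal bba's with minimal conflict $0$ and*
$$D(\mu)\ge c_n\,(N/\ln N)^{\gamma}.$$

The exponent is $\frac13$ for two sources, $\frac25$ for three, and $\frac37$ for four. The exponent $\frac12$ obtained from [2] is its limit as $n\to\infty$.

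### 3.3. Two restricted kinds of approximation

Dempster's rule and the rules of [3, 7] return, up to normalization, a bba induced by a jba. The following result measures the cost of this restriction.

**Theorem 5.** *Let $\mu$ be $F$ or $G$.*

- *If each source has at most $k$ focal sets, then $D(\mu,Pl_J)\le k^{n-1}$ for some jba $J$. In the situation of Example 1, $D(\mu,Pl_J)\ge k^{n-1}$ for every jba $J$.*
- *There is always a jba $J$ with $D(\mu,Pl_J)\le N$. On every frame with $N\ge2$ elements there are $n$ normal bba's such that $D(\mu,Pl_J)\ge N-1$ for every jba $J$.*

Thus the decision in [4] to admit results that are not induced by a jba brings a large gain. In terms of $k$, it replaces the worst-case distortion by its $n$th root, up to a factor $8n$.

The conclusion of [4] suggests looking for upper approximations, that is, plausibility functions with $Pl\ge G$. No rescaling is available in this case, and the loss can be linear in $N$ already for two sources.

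**Example 2.** Let $S$ be the disjoint union of two sets $S_1,S_2$ of size $k$. Let $m_1$ be uniform on the sets $S_2\cup\{x\}$ with $x\in S_1$, and let $m_2$ be uniform on the sets $S_1\cup\{x\}$ with $x\in S_2$. Both plausibility functions dominate the subadditive function $A\mapsto\min\{1,|A|/k\}$, and hence so does $G$. The partition $(A\cap S_1,A\cap S_2)$ then shows that $F(A)=G(A)=\min\{1,|A|/k\}$.

If $Pl\ge G$, then every focal set meets every set of size $k$, and so has at least $k+1$ elements. Therefore some $x$ satisfies
$$Pl(\{x\})\ge\frac{k+1}{2k}>\frac N4\,G(\{x\}).$$

## 4. On the absolute error of the best approximation

In this section the approximating bba's may be non-normal, so that conflict between the sources is not counted as an error.

### 4.1. Plausibility functions

A large distortion might conceivably affect only propositions of negligible plausibility, or disappear when plausibility functions are replaced by general 2-alternating functions. The next theorem excludes both possibilities. Its proof extends the symmetrization argument of [12] to $n$ coordinates.

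**Theorem 6.** *In the situation of Example 1, let $\mu$ be $F$ or $G$, and let $g:2^S\to[0,1]$ be monotonic and 2-alternating, with $g(\varnothing)=0$. Then $D(\mu,g)\ge k^{(n-1)/n}/n$. Moreover, with $\varepsilon=k^{-(n-1)/(n+1)}$, there are $A,B\subseteq S$ such that*
$$\mu(A)=1,\qquad\mu(B)\le n\varepsilon,\qquad g(A)\le g(B)+\varepsilon .$$

Hence $g$ differs from $\mu$ by at least $\frac12(1-(n+1)\varepsilon)$ on $A$ or on $B$. On the other hand, the bba with $m(S)=m(\varnothing)=\frac12$ has absolute error at most $\frac12$ for all sources. For every $n\ge2$, the supremum over all frames and sources of the least absolute error is therefore exactly $\frac12$. This guarantee is achieved by a bba that ignores the sources.

### 4.2. Commonality functions

Commonality functions behave better. Define
$$\delta_n=\max_{0\le u\le1}\frac{u-u^n}{2-u^n}.$$
Then $\delta_n<\frac12$ for all $n$, and $\delta_2=(2-\sqrt2)/4\approx0.146$.

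**Theorem 7.** *The commonality function $Q=\delta_n+(1-\delta_n)\,Q_1\cdots Q_n$ satisfies*
$$|Q-Q_1\wedge\dots\wedge Q_n|\le\delta_n .$$
*For every $\delta<\delta_n$ there are a frame and $n$ normal bba's on it such that no commonality function is everywhere within $\delta$ of $Q_1\wedge\dots\wedge Q_n$.*

This $Q$ belongs to the unnormalized Dempster combination, discounted at the rate $\delta_n$. So the best uniform guarantee under unknown dependence is obtained by assuming independence and then discounting. For particular sources, other approximations can of course be closer.

## 5. A combination rule with minimal distortion

Let $\mathcal{MS}_0(S)$ be the set of monotonic, subadditive functions $\mu:2^S\to[0,1]$ with $\mu(\varnothing)=0$. We describe a refinement of $S$ by a surjection $\rho:R\to S$ from a finite set $R$. It turns $\mu$ into $\mu^\rho(A)=\mu(\rho(A))$, and the *vacuous extension* of a bba moves the mass of each $B$ to $\rho^{-1}(B)$.

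Cattaneo [4, Theorem 7] considers methods $\xi$ that assign a normal bba to each $\mu\in\mathcal{MS}_0(S)$, for each $S$, subject to three conditions:

1. if $m(\varnothing)<1$, then $\xi(Pl)$ is the normalization of $m$;
2. $\xi(\mu^\rho)$ is the vacuous extension of $\xi(\mu)$;
3. if $\mu\ne0$, then the focal sets of $\xi(\mu)$ lie in $\{x:\mu(\{x\})>0\}$.

He proves that the rule $(m_1,\dots,m_n)\mapsto\xi(G)$ is then commutative, quasi-associative, idempotent, absorbing, and equivariant under vacuous extensions. It also preserves certainty and generalizes Dempster's conditioning.

These conditions do not control the distortion. In [4, Examples 4 and 6], the method proposed there gives plausibility $0$ to a set on which $G=\frac12$, so its distortion is infinite. The conditions are nevertheless compatible with optimality.

**Theorem 8.** *There is a method $\xi$ satisfying conditions 1–3 such that, for every $\mu\in\mathcal{MS}_0(S)$, the plausibility function $Pl$ of $\xi(\mu)$ satisfies $D(\mu,Pl)=D(\mu)$. When $\mu=G$, it also satisfies $D(F,Pl)\le D(G)$.*

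A single rule of Cattaneo's class thus meets the upper bounds of Theorems 2 and 4, for both $F$ and $G$.

## 6. Conclusion

For a fixed number $n$ of sources, the worst-case distortion incurred by expressing the cautious combination as a plausibility function has exponent $\frac{n-1}{n}$ in the number of focal sets, and exponent $\frac{n-1}{2n-1}$ in the size of the frame. This is much better than what the selection of a joint distribution can guarantee. Even so, the approximation can be forced to treat a fully plausible proposition as hardly more plausible than an almost impossible one, for sources without any conflict. These results support the suggestion in [4] to use $G$ directly for inference when a belief function is not required.

Two matters are not settled here. For fixed $n$, the bounds of Theorem 4 differ by a factor of order $\ln N$. Also, the method of Theorem 8 solves an optimization problem of exponential size, and we make no claim about its efficiency.

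## A. Proofs of theorems

We use two standard facts. The first is the supply-demand theorem [9]: if $p:S\to[0,\infty)$ satisfies $p\le Pl_i$, then there are numbers $f_i(x,B)\ge0$, vanishing unless $x\in B$, such that
$$\sum_Bf_i(x,B)=p(x)\qquad\text{and}\qquad\sum_xf_i(x,B)\le m_i(B). \tag{2}$$
The second is that every nonnegative function $J_0$ on $(2^S)^n$ whose marginals are at most $m_1,\dots,m_n$ lies below a jba. Indeed, if $J_0$ has total mass $s<1$ and $r_i$ is $m_i$ minus the $i$th marginal, one can add $r_1(B_1)\cdots r_n(B_n)/(1-s)^{n-1}$.

In the lower bounds on distortion we absorb the constant $c$ into $g$. Whether $\mu$ is $F$ or $G$, we then have
$$g\le G\qquad\text{and}\qquad F\le Kg. \tag{3}$$
A *random transversal* in Example 1 is the set $\{(\pi_1(j),\dots,\pi_n(j)):1\le j\le k\}$, for independent uniform permutations $\pi_1,\dots,\pi_n$. Each of these $k$ points is uniformly distributed on the grid.

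**Proof of Theorem 1.** Necessity follows from $F\le Pl_i$. Conversely, suppose that $h=h_w\le Pl_i$ for all $i$, and fix $A$. For each $T$ meeting $A$, move the weight $w(T)$ to one point of $T\cap A$. This gives a function $p$ supported on $A$, with $p(A)=h(A)$ and $p\le h\le Pl_i$. With $f_i$ as in (2), put
$$J_0(B_1,\dots,B_n)=\sum_{x:\,p(x)>0}\frac{f_1(x,B_1)\cdots f_n(x,B_n)}{p(x)^{n-1}}.$$
The marginals of $J_0$ are at most $m_1,\dots,m_n$. Its total mass is $p(A)$, and it is concentrated on tuples whose intersection meets $A$. Any jba $J\ge J_0$ therefore has $Pl_J(A)\ge h(A)$.

For the last statement, apply this to the additive function with mass $\min_iPl_i(\{x\})$ at $x$, and use $F\le G\le Pl_i$. □

**Proof of Theorem 2.** *Upper bound.* A *vertex* is a pair $v=(i,B)$ in which $B$ is a focal set of $m_i$, and its weight is $w_v=m_i(B)$. Let the $U_v$ be independent and uniform on $(0,1)$, and put
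$$\eta_v=w_v\min\Big\{1,\frac1{kU_v^n}\Big\},\qquad W(x)=\min_i\max_{B\ni x}\eta_{(i,B)},\qquad h(A)=\frac{k^{1/n}}2\,E\max_{x\in A}W(x).$$
By (1), $h$ is a coverage function. We have
$$E\eta_v=w_v\Big(k^{-1/n}+\int_{k^{-1/n}}^1\frac{du}{ku^n}\Big)\le\frac n{n-1}\,k^{-1/n}w_v\le2k^{-1/n}w_v .$$
For each $i$, $\max_{x\in A}W(x)$ is at most the sum of $\eta_{(i,B)}$ over the focal sets $B$ of $m_i$ that meet $A$. Hence $h\le Pl_i$.

Fix $A$ with $G(A)>0$. An *edge* is a set of vertices $\{(1,B_1),\dots,(n,B_n)\}$ with $A\cap B_1\cap\dots\cap B_n\ne\varnothing$. If a set $C$ of vertices meets every edge, then
$$G(A)\le\sum_{v\in C}w_v. \tag{4}$$
To see this, note that for each $x\in A$ there is an $i$ such that all vertices $(i,B)$ with $x\in B$ belong to $C$, since otherwise some edge would avoid $C$. Assigning each $x$ to such an $i$ gives a partition of $A$ that proves (4).

Put $t=G(A)/(2nk)$, and call an edge *heavy* if all its vertices have weight at least $t$. Choose numbers $p_e\ge0$ on the heavy edges that maximize $s=\sum_ep_e$ subject to $\sum_{e\ni v}p_e\le w_v$ for all $v$. By maximality, every heavy edge has a vertex whose constraint is tight. The tight vertices have total weight at most $ns$, and the vertices of weight less than $t$ have total weight at most $nkt$. By (4), $2nkt\le ns+nkt$, that is, $s\ge kt$.

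When $w_v\ge t$, the probability $q_v=P(\eta_v\ge t)$ satisfies $q_v^n=\min\{1,w_v/(kt)\}$. Define
$$Z=\sum_ep_e\prod_{v\in e}\frac{\mathbf 1\{\eta_v\ge t\}}{q_v},$$
so that $EZ=s$. For heavy edges $e,e'$, apply the inequality of arithmetic and geometric means to the numbers $q_v^{-n}$ with $v\in e\cap e'$, padded with ones to a list of length $n$. This gives
$$\prod_{v\in e\cap e'}q_v^{-1}\le1+\frac1n\sum_{v\in e\cap e'}(q_v^{-n}-1)\le1+\frac1n\sum_{v\in e\cap e'}\frac{kt}{w_v}.$$
Consequently,
$$EZ^2=\sum_{e,e'}p_ep_{e'}\prod_{v\in e\cap e'}q_v^{-1}\le\sum_ep_e\Big(s+\frac1n\sum_{v\in e}\frac{kt}{w_v}\sum_{e'\ni v}p_{e'}\Big)\le s(s+kt)\le2s^2 .$$
By the Cauchy-Schwarz inequality, $P(Z>0)\ge\frac12$. If $Z>0$, then some edge has $\eta_v\ge t$ at all its vertices, and so $W(x)\ge t$ for some $x\in A$. Therefore
$$h(A)\ge\frac{k^{1/n}\,t}4=\frac{G(A)}{8n\,k^{(n-1)/n}},$$
and Theorem 1 completes the upper bound.

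*Lower bound.* In Example 1, let $A$ be a random transversal and $H$ a uniformly chosen slice. Suppose that $T\subseteq S$ meets a fraction $t_i$ of the slices $H_{i,1},\dots,H_{i,k}$. Then $|T|\le k^nt_1\cdots t_n$, and hence
$$P(A\cap T\ne\varnothing)\le\min\{1,k\,t_1\cdots t_n\}\le(k\,t_1\cdots t_n)^{1/n}\le k^{1/n}\,\frac{t_1+\dots+t_n}n=k^{1/n}P(H\cap T\ne\varnothing). \tag{5}$$
Let $g=h_w$ satisfy (3). Multiplying (5) by $w(T)$ and summing over $T$, we obtain
$$\frac1K\le Eg(A)\le k^{1/n}Eg(H)\le k^{1/n-1}.\qquad\square$$

**Proof of Theorem 3.** A Fréchet variable with scale $b\ge0$ has distribution function $e^{-b/t}$ for $t>0$. The maximum of independent Fréchet variables is a Fréchet variable whose scale is the sum of their scales. Let the $\eta_{i,B}$ be independent Fréchet variables with scales $m_i(B)$, and put
$$Y_i(x)=\max_{B\ni x}\eta_{i,B},\qquad W(x)=\min\big\{\sqrt N\,G(\{x\}),Y_1(x),\dots,Y_n(x)\big\},\qquad h(A)=\frac{E\max_{x\in A}W(x)}{1+\frac12\ln N}.$$
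The variable $\max_{x\in A}Y_i(x)$ has scale $Pl_i(A)$, and $G(\{x\})\le Pl_i(A)$ for $x\in A$. Therefore
$$E\max_{x\in A}W(x)\le\int_0^{\sqrt N\,Pl_i(A)}\min\Big\{1,\frac{Pl_i(A)}t\Big\}\,dt=\Big(1+\tfrac12\ln N\Big)Pl_i(A).$$
By (1) and Theorem 1, $h$ is a coverage function with $h\le F$.

Fix $A$ with $G(A)>0$. Choose a nonempty $C\subseteq A$ that maximizes $G(C)/|C|^{(n-1)/n}$, and put $a=|C|$ and $b=G(C)/(2a)$. Since $\frac{n-1}n\ge\frac12$, every $B\subseteq C$ satisfies
$$G(C\setminus B)\le G(C)\Big(1-\frac{|B|}a\Big)^{(n-1)/n}\le G(C)\Big(1-\frac{|B|}{2a}\Big).$$
Subadditivity gives $G(B)\ge b|B|$ for all $B\subseteq C$. Hence the function $p=b\,\mathbf 1_C$ lies below every $Pl_i$, and (2) applies to it.

The value $h(A)$ depends only on the joint distribution of the $\eta_{i,B}$. We may thus realize each $\eta_{i,B}$ as the maximum of Fréchet variables $\eta_{i,B,x}$ with scales $f_i(x,B)$, for $x\in C$, and one further variable with the remaining scale, all of them independent. Then
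$$Y_i(x)\ge Y_i'(x):=\max_{B\ni x}\eta_{i,B,x}\qquad(x\in C),$$
and the $na$ variables $Y'_i(x)$ are independent with scale $b$.

Put $\lambda=\ln(2n)>1$ and $t=b\,a^{1/n}/\lambda$. By concavity of $u\mapsto1-e^{-\lambda u}$,
$$P\big(Y'_i(x)\ge t\big)=1-e^{-\lambda a^{-1/n}}\ge a^{-1/n}\Big(1-\frac1{2n}\Big).$$
The $a$ independent events $\{\min_iY'_i(x)\ge t\}$, for $x\in C$, thus have probability at least $\frac1{2a}$ each. One of them occurs with probability at least $1-e^{-1/2}>\frac13$. Moreover, $t\le\sqrt N\,b\le\sqrt N\,G(\{x\})$ for $x\in C$. Hence
$$E\max_{x\in A}W(x)\ge\frac t3=\frac{G(C)}{6\lambda\,a^{(n-1)/n}}\ge\frac{G(A)}{6\lambda\,|A|^{(n-1)/n}} .$$
The result follows because $6\lambda(1+\frac12\ln N)=M$. □

**Proof of Theorem 4.** *Upper bound.* Let $S'=\{x:G(\{x\})>0\}$. Then $G(A)=G(A\cap S')$ for all $A$, and we may assume $S'\ne\varnothing$. Let $\mathcal P$ be the set of functions $p:S\to[0,\infty)$ with $p\le G$ as set functions. It is compact and convex, and contains $x\mapsto G(\{x\})/N$. Let $z\in\mathcal P$ maximize $\prod_{x\in S'}z(x)$. Then $z$ is positive on $S'$, and differentiating the logarithm of the product in the direction $p-z$ gives
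$$\sum_{x\in S'}\frac{p(x)}{z(x)}\le|S'|\le N\qquad\text{for all }p\in\mathcal P. \tag{6}$$

Put $d=N^\gamma M^{1-\gamma}$, so that $d=M(N/d)^{(n-1)/n}$. Given $A\subseteq S'$, let $B$ be a maximal subset of $A$ with $G(B)\le d\,z(B)$, and let $A'=A\setminus B$. Every nonempty $C\subseteq A'$ satisfies
$$G(C)\ge G(B\cup C)-G(B)>d\,z(C).$$
Hence $d\,z\,\mathbf 1_{A'}\in\mathcal P$, and (6) gives $|A'|\le N/d$. With $h$ from Theorem 3,
$$G(A)\le G(B)+G(A')\le d\,z(A)+M(N/d)^{(n-1)/n}h(A)=2d\,\frac{z(A)+h(A)}2 .$$
By monotonicity this extends to all $A\subseteq S$. The coverage function $(z+h)/2$ lies below every $Pl_i$, so Theorem 1 gives $D(\mu)\le2d$.

*Lower bound.* Let $k\ge2$, and put
$$\kappa=k^{(n-1)/n},\qquad r=\lceil n\kappa\ln(3nk)\rceil,\qquad L=\frac r{n\kappa}\ge\ln(3nk).$$
Take $r$ independent random transversals $A_1,\dots,A_r$ of the grid $\{1,\dots,k\}^n$. For a family $\mathcal U$ of $u\ge1$ slices, let $T_{\mathcal U}$ be the set of grid points all of whose $n$ slices belong to $\mathcal U$. Let $Z_{\mathcal U}$ be the number of indices $l$ such that $A_l$ meets $T_{\mathcal U}$.

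The set $T_{\mathcal U}$ meets at most $u$ slices. By (5), each $A_l$ meets it with probability at most $u/(n\kappa)$. Hence $E\,2^{Z_{\mathcal U}}\le e^{Lu}$, and since $8>e^2$,
$$P(Z_{\mathcal U}\ge3Lu)\le e^{Lu}\,8^{-Lu}\le e^{-Lu}\le(3nk)^{-u}.$$
There are at most $(nk)^u$ families of size $u$, and $\sum_{u\ge1}3^{-u}<1$. We can therefore fix the transversals so that $Z_{\mathcal U}\le3L|\mathcal U|$ for all $\mathcal U$.

Suppose that $N\ge kr$. Let $S$ consist of $A_1\cup\dots\cup A_r$ and enough additional points, outside the grid, to have $N$ elements. Let $m_i$ give mass $\frac1k$ to each set $H_{i,j}\cap S$. As in Example 1, $F(A_l)=1$ and $G(H_{i,j}\cap S)=\frac1k$, and the minimal conflict is $0$.

If $\mathcal U$ is the family of slices met by a set $T\subseteq S$, then the grid points of $T$ lie in $T_{\mathcal U}$. So $T$ meets $A_l$ for at most $3L|\mathcal U|$ indices $l$. Summing with the weights of a coverage function $g$ satisfying (3), we get
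$$\frac rK\le\sum_lg(A_l)\le3L\sum_{i,j}g(H_{i,j}\cap S)\le3Ln=\frac{3r}\kappa .$$
Thus $K\ge\kappa/3$.

Finally, take $k=\big\lfloor(N/(4n\ln N))^{n/(2n-1)}\big\rfloor$. For $N$ large in terms of $n$, we have $k\ge2$ and $3nk\le N^2$, and so
$$kr\le2n\,k^{(2n-1)/n}\ln(3nk)\le N .$$
Then $\kappa/3\ge c_n(N/\ln N)^\gamma$ for a suitable $c_n>0$. The finitely many remaining values of $N$ are covered by vacuous sources after decreasing $c_n$, since $D(\mu)\ge1$. □

**Proof of Theorem 5.** If each source has at most $k$ focal sets, then
$$J_0(B_1,\dots,B_n)=k^{1-n}\min_im_i(B_i)$$
has marginals at most $m_1,\dots,m_n$. Let $J\ge J_0$ be a jba. Applying (4) to a set consisting of a lightest vertex from each edge gives $G(A)\le k^{n-1}Pl_J(A)$. Since $Pl_J\le F$, this proves the first upper bound.

For the second, choose for each $x$ a jba $J_x$ with $Pl_{J_x}(\{x\})=F(\{x\})=G(\{x\})$, and let $J$ be their average. Then
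$$N\,Pl_J(A)\ge\sum_{x\in A}G(\{x\})\ge G(A).$$

For the lower bounds, suppose that every focal set of $m_J$ contains at most one point of a set $A$. A multiple $g$ of $Pl_J$ is then additive on the subsets of $A$, and (3) implies
$$\sum_{x\in A}F(\{x\})\le Kg(A)\le K\,G(A).$$
In Example 1 this applies to every $J$ with $A=S$, and gives $K\ge k^{n-1}$.

Next let $S=\{0,1,\dots,N-1\}$, $A=S\setminus\{0\}$, and $b=1/(N-1)$. Put $m_1(S)=b$, $m_1(\{0\})=1-b$, and $m_2(\{0,x\})=b$ for each $x\in A$. Let all other sources give mass $1$ to $S$. The inequality again applies to every $J$. Since $F(\{x\})=G(A)=b$ for $x\in A$, it gives $K\ge N-1$. □

**Proof of Theorem 6.** Since $g$ is monotonic and 2-alternating, the increment $g(C\cup\{x\})-g(C)$ does not increase when $C$ grows.

Fix an integer $a\ge1$ and $l\in\{n-1,n\}$. Let $u_{i,j}$, for $1\le i\le n$ and $0\le j\le a$, be independent and uniform on $\{1,\dots,k\}$. Let $B$ be the union of the slices $H_{i,u_{i,j}}$ with $i\le l$ and $j\ge1$. By subadditivity, $G(B)\le la/k$.

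For $\sigma\in\{0,\dots,a\}^l$, let $y^\sigma$ be the point whose $i$th coordinate is $u_{i,\sigma_i}$ for $i\le l$, and $u_{i,0}$ for $i>l$. Let $Y$ be the set of these points, and put
$$\Delta_\sigma=g(Y)-g(\{y^\tau:\tau\ne\sigma\}).$$
Adding the points one at a time and comparing increments shows that $\sum_\sigma\Delta_\sigma\le g(Y)$. Moreover, $g(Y)\le b_l$, where $b_n=g(S)$ and $b_{n-1}=\max_jg(H_{n,j})$. Permuting the indices $j$ separately for each $i\le l$ shows that all the $\Delta_\sigma$ have the same distribution. All points $y^\tau$ with $\tau\ne0$ belong to $B$, and therefore
$$E\big[g(B\cup\{y^0\})-g(B)\big]\le E\Delta_0\le\frac{b_l}{(a+1)^l}.$$

The point $y^0$ is uniform and independent of $B$. The same is true of each point of an independent random transversal $A$. Since
$$g(A)\le g(B)+\sum_{x\in A}\big(g(B\cup\{x\})-g(B)\big),$$
some realization satisfies
$$F(A)=1,\qquad G(B)\le\frac{la}k,\qquad g(A)\le g(B)+\frac{k\,b_l}{(a+1)^l}. \tag{7}$$

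The second statement follows from (7) with $l=n$ and $a=\lfloor k^{2/(n+1)}\rfloor$, because $b_n\le1$. For the first, rescale $g$ so that (3) holds, and take $l=n-1$ and $a=\lfloor k^{1/n}\rfloor$. Then $b_{n-1}\le\frac1k$, and (7) gives
$$\frac1K\le g(A)\le\frac{(n-1)a}k+\frac1{(a+1)^{n-1}}\le n\,k^{-(n-1)/n}.\qquad\square$$

**Proof of Theorem 7.** The function $Q$ is the commonality function of a mixture of the vacuous bba and the bba induced by the product jba. Fix $A$ and put $u=\min_iQ_i(A)$. Then $u^n\le Q_1(A)\cdots Q_n(A)\le u$. Hence $Q(A)-u\le\delta_n(1-u)\le\delta_n$, and
$$u-Q(A)\le u-u^n-\delta_n(1-u^n)\le\delta_n(2-u^n)-\delta_n(1-u^n)=\delta_n .$$

For the lower bound, let $S$ be the disjoint union of sets $S_1,\dots,S_n$ of size $k$. Let $m_i$ be uniform on the sets $S\setminus\{x\}$ with $x\in S_i$, so that $Q_i(A)=1-|A\cap S_i|/k$. Suppose that $Q(A)=P(A\subseteq X)$ is everywhere within $\delta$ of $Q_1\wedge\dots\wedge Q_n$, where $X$ is a random subset of $S$. Let $I$ be the number of indices $i$ with $S_i\not\subseteq X$. Since $Q_i(S_i)=0$, we have $Q(S_i)\le\delta$ for all $i$, and so $EI\ge n(1-\delta)$.

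Fix $u\in\{\frac1k,\frac2k,\dots,1\}$. Choose $A$, independently of $X$, as the union of independent uniform subsets of $S_1,\dots,S_n$ of size $(1-u)k$. Then $Q_i(A)=u$ for all $i$. A given point lies outside $A$ with probability $u$, so $P(A\subseteq X\mid X)\le u^I$. By convexity, $u^I\le1-\frac In(1-u^n)$. Taking expectations,
$$u-\delta\le EQ(A)\le1-(1-\delta)(1-u^n).$$
This means that $\delta\ge(u-u^n)/(2-u^n)$. If $\delta<\delta_n$, this fails for some admissible $u$ once $k$ is large enough. □

**Proof of Theorem 8.** Let $\xi(0)$ be the vacuous bba, for which all the assertions are immediate. For $\mu\ne0$, write $x\sim y$ if $\mu(A\cup\{x\})=\mu(A\cup\{y\})$ for all $A\subseteq S$. This is an equivalence relation. If $x\in A$ and $x\sim y$, then $\mu(A\cup\{y\})=\mu(A)$. Hence $\mu(A)$ depends only on which classes $A$ meets.

Consider the weights $w\ge0$ supported on nonempty unions of classes, and maximize $\theta\in[0,1]$ subject to
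$$\theta\mu\le h_w\le\mu. \tag{8}$$
The feasible set is a compact polytope. The optimal value $\theta^*$ is at least $1/N$, as is seen by giving each class $C$ the weight $\mu(C)/N$. Let $w^*$ be the unique optimal weight vector of least Euclidean norm, and define $\xi(\mu)=w^*/\sum_Tw^*(T)$.

The restriction to unions of classes costs nothing. Let $\varphi:S\to S$ map each point to a fixed representative of its class. If a coverage function $h$ satisfies $\theta\mu\le h\le\mu$, then so does $A\mapsto h(\varphi(A))$. The latter is a coverage function whose weights lie on the nonempty sets $\varphi^{-1}(T)$, which are unions of classes. Therefore $D(\mu)=1/\theta^*$, and $\xi(\mu)$ attains this value.

If $\mu$ is the plausibility function of a bba $m$ with $m(\varnothing)<1$, then $\theta^*=1$ and $h_{w^*}=\mu$. By Möbius inversion, $w^*$ agrees with $m$ on the nonempty sets, which is condition 1.

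For a surjection $\rho:R\to S$, the classes of $\mu^\rho$ are the preimages of the classes of $\mu$. Moving each weight $w(T)$ to $\rho^{-1}(T)$ turns $h_w$ into $A\mapsto h_w(\rho(A))$. This identifies the two problems (8) and preserves Euclidean norms, so condition 2 holds. Condition 3 follows from $h_{w^*}(\{x\})\le\mu(\{x\})$.

Finally, when $\mu=G$, Theorem 1 gives $h_{w^*}\le F\le G\le h_{w^*}/\theta^*$, and so $D(F,Pl)\le D(G)$. □

## References

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden, Sketching valuation functions, in: SODA 2012, pp. 1025–1035.

[2] M.F. Balcan, F. Constantin, S. Iwata, L. Wang, Learning valuation functions, in: COLT 2012; arXiv:1108.5669.

[3] M. Cattaneo, Combining belief functions issued from dependent sources, in: ISIPTA '03, Carleton Scientific, Waterloo, 2003, pp. 133–147.

[4] M. Cattaneo, Belief functions combination without the assumption of independence of the information sources, Int. J. Approx. Reasoning 52 (3) (2011) 299–315.

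[5] A. Chateauneuf, Combination of compatible belief functions and relation of specificity, in: Advances in the Dempster-Shafer Theory of Evidence, Wiley, New York, 1994, pp. 97–114.

[6] S. Destercke, D. Dubois, Idempotent conjunctive combination of belief functions: Extending the minimum rule of possibility theory, Inf. Sci. 181 (18) (2011) 3925–3945.

[7] S. Destercke, D. Dubois, E. Chojnacki, Cautious conjunctive merging of belief functions, in: ECSQARU 2007, Lecture Notes in Artificial Intelligence, Vol. 4724, Springer, Berlin, 2007, pp. 332–343.

[8] N.R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh, On the approximation of submodular functions, arXiv:1304.4948, 2013.

[9] D. Gale, A theorem on flows in networks, Pac. J. Math. 7 (2) (1957) 1073–1082.

[10] M.X. Goemans, N.J.A. Harvey, S. Iwata, V.S. Mirrokni, Approximating submodular functions everywhere, in: SODA 2009, pp. 535–544.

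[11] A. Gupta, V. Nagarajan, R. Ravi, Robust and MaxMin optimization under matroid and knapsack uncertainty sets, arXiv:1012.4962, 2010.

[12] N. Immorlica, M. Mahdian, V.S. Mirrokni, Limitations of cross-monotonic cost-sharing schemes, ACM Trans. Algorithms 4 (2) (2008) Article 24.

[13] F. Kelly, Charging and rate control for elastic traffic, Eur. Trans. Telecommun. 8 (1) (1997) 33–37.

[14] J. Klein, S. Destercke, O. Colot, Idempotent conjunctive and disjunctive combination of belief functions by distance minimization, Int. J. Approx. Reasoning 92 (2018) 32–48.

[15] R. Mizutani, An approximation algorithm for monotone submodular cost allocation, arXiv:2511.00470, 2025.

[16] I. Molchanov, K. Strokorb, Max-stable random sup-measures with comonotonic tail dependence, Stoch. Process. Appl. 126 (9) (2016) 2835–2859.

[17] G. Shafer, A Mathematical Theory of Evidence, Princeton University Press, Princeton, 1976.
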